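# Untrusted Agents Are Worth Order √n Calibration Points for the Size of Marginally Valid Prediction Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated weighted conformal prediction lets an agent with $n$ calibration points borrow data from other agents through estimated density ratios. We determine how much this can shrink the agent's prediction sets if marginal coverage must survive errors in those ratios. We assume iid data within agents, bounded weights, nonatomic covariates, and a size-optimal score with a regular distribution. Even when the ratios happen to be correct, no number of collaborators then reduces the expected size by more than $(\kappa+o(1))\sqrt{n/(\alpha(1-\alpha))}$ additional local points would. Here $1-\alpha$ is the coverage level and $\kappa\in[0.28,0.43]$ is a universal constant defined by a Gaussian projection problem. The bound applies to all set-valued predictors. Its constant is sharp when the number of collaborators, each with at least $n$ points, tends to infinity, and one such collaborator already attains the order $\sqrt n$. The matching construction has finite-sample coverage for arbitrary agent distributions.

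## 1 Introduction

Conformal prediction (CP) turns a fitted model into prediction sets with guaranteed coverage. Small calibration samples make these sets variable and, on average, larger than necessary, which gives agents a reason to calibrate together.

Vejling et al. (2026) propose personalized federated weighted conformal prediction (PFWCP) for agents that differ by a covariate shift. Their analysis credits each collaborator with an effective sample size proportional to its number of points, assuming exact density ratios. They list the dependence on estimated ratios as a limitation and regard it as unavoidable.

The target agent can always protect its coverage by using only its own data. We ask how much of the collaborators' contribution it can keep while retaining that protection. For expected set size, which is the objective of PFWCP, the answer is of order $\sqrt n$ points, and we characterize the constant.

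**Problem formulation:** There are $K\ge2$ agents with independent samples. Agent $k$ has $n_k$ iid points $Z=(X,Y)$ from a law $P^k$, with $X$ and $Y$ in standard Borel spaces. The independent test point follows $P^1$. Fix $\alpha\in(0,1)$ and write
$$n=n_1,\qquad N=n+1,\qquad \gamma=1-\alpha,\qquad \sigma^2=\alpha\gamma,\qquad \varepsilon=\sigma^{1/2}N^{-3/4}.$$
We condition on the training data. The score $\hat s$ and the weights $\hat\omega^k:\mathcal X\to[A,B]$ are thus fixed functions, with constants $0<A\le1\le B$.

A predictor $\mathcal C$ is any measurable, possibly randomized, set-valued function of $X$ and all calibration data. It has marginal coverage (MC) if $\mathbb P(Y\in\mathcal C(X))\ge\gamma$. We use two notions of robustness.

- $\mathcal C$ is **$\eta$-robust** if it has MC whenever the agents share $P_{Y|X}$ and the true ratios $\omega^k={\rm d}P^1_X/{\rm d}P^k_X$ satisfy $|\log(\omega^k/\hat\omega^k)|\le\eta$.
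- $\mathcal C$ is **fully robust** if it has MC for all $P^1,\dots,P^K$.

Efficiency is measured in a *reference model* where the weights are correct: $P^1=P$ and ${\rm d}P^k={\rm d}P/\hat\omega^k$. There we set ${\rm Eff}(\mathcal C)=\mathbb E[\mu(\mathcal C(X))]$ for a $\sigma$-finite measure $\mu$. The following assumptions concern only the reference model.

- $(\mathcal A1)$ $P_X$ is nonatomic, $P_{Y|X}$ has a positive $\mu$-density $p(y|x)$, and $\hat s$ is a strictly increasing function of $1/p(y|x)$.
- $(\mathcal A2)$ $1/p(Y|X)$ has a continuous law and a finite moment of some positive order. Its quantile function $c$ is $C^2$ near $\gamma$, with $c_0=c(\gamma)$ and $c_1=c'(\gamma)>0$.

Under $(\mathcal A1)$ the score is already optimal, so any gain is a gain in calibration. With nonatomic covariates, both assumptions hold for the absolute residual from the true regression function under homoscedastic Gaussian or Student noise.

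**Preview of results:** Let $e_n$ be the expected size of randomized split CP on agent 1's data alone. By Lemma 1,
$$e_n=\int_0^\gamma c(u)\,{\rm d}u+\frac{c_1\sigma^2}{2n}+o(n^{-3/2}).\tag{1}$$
Adding $j=O(\sqrt n)$ local points lowers this by $c_1\sigma^2j/(2n^2)+o(n^{-3/2})$. We therefore express the gain of a predictor in local points:
$${\rm Worth}(\mathcal C)=\frac{2n^2}{c_1\sigma^2}\big(e_n-{\rm Eff}(\mathcal C)\big).$$
If the weights are trusted, rejection sampling (Park et al., 2022) provides $\sum_{k\ge2}n_k/B$ extra iid points on average. In contrast, for any fixed $\eta>0$, if $n,K\to\infty$ with $n_k\ge n$, we prove
$$\sup_{\mathcal C\ \eta\text{-robust}}{\rm Worth}(\mathcal C)\ \sim\sup_{\mathcal C\text{ fully robust}}{\rm Worth}(\mathcal C)\ \sim\ \frac{\kappa}{\sigma}\sqrt n .$$

To define $\kappa$, let $\xi$ be standard normal and let $W$ be an independent two-sided Brownian motion. For $h=(\theta,a)\in\mathbb R\times L^2(\mathbb R)$, put $L_h=\exp(\theta\xi+\int a\,{\rm d}W-\|h\|^2/2)$. Let $\mathcal N$ be the cone of square-integrable functions $H$ of $(\xi,W)$ with $\mathbb EH=0$ and $\mathbb E[HL_h]\ge0$ for all $h$. Then
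$$R=W(\xi),\qquad \kappa=\sup_{H\in\mathcal N}\big\{2\mathbb E[HR]-\mathbb E[H^2]\big\}.\tag{2}$$
Up to sign, $R$ is the limit of the remainder in the linear approximation of a sample quantile (Bahadur, 1966; Kiefer, 1967). The cone describes adjustments of the conformal rank that have mean zero in the reference model and nonnegative mean elsewhere.

**Related works:** Weighted CP is due to Tibshirani et al. (2019), and the federated quantile-of-quantiles method to Humbert et al. (2024). Pournaderi (2026) derives coverage limit laws for weighted CP and an efficiency bound for known ratios. Min et al. (2026) use imperfect auxiliary data to localize the score while preserving MC. Bashari et al. (2025) calibrate with untrusted synthetic data and bound the worst-case coverage, which may lie below the nominal level.

The closest results concern the optimality of CP itself. Hoff (2023) proves that CP with the best score minimizes expected size among methods with the same constant coverage. Li (2026) establishes optimality under weighted exchangeability and shows by example that it does not transfer to methods valid only for iid data. Vovk (2025) improves unrandomized conformal p-values using the iid assumption and leaves open how useful such improvements are.

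Our benchmark is randomized CP, whose exact coverage leaves no rounding slack to remove. To our knowledge, neither the order $n^{-3/2}$ of its suboptimality among iid-valid predictors nor the constant was known. The argument builds on the Neyman–Pearson reasoning behind these optimality results, Kiefer's limit, and the Hermite limits of degenerate U-statistics (Rubin and Vitale, 1980).

## 2 Rank-adjusted federated conformal prediction

In our construction, the collaborators influence only the rank at which agent 1 cuts its own scores. A *design* consists of a grid $x_0<\dots<x_r$ and a polynomial $m:\mathbb R^{r+1}\to[0,\infty)$ with $m(0)=0$. Such a polynomial has no linear term, so
$$m(h)=\sum_{j=2}^dM_j(h,\dots,h)$$
for symmetric $j$-linear forms $M_j$.

***Training phase:*** The score and weights are fitted as in PFWCP.

***Calibration phase:*** Each collaborator forms $d+1$ disjoint batches of $\lfloor n/(d+1)\rfloor$ points. For $b=0,\dots,d$, let $\mathbb A_bf$ be the average of $\hat\omega^k(X)f(Z)$ over the $b$-th batches of all collaborators. Batch 0 determines the cut points
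$$t(x)=\inf\{t:\mathbb A_0\mathbb 1[\hat s\le t]\ge\gamma+\sigma x/\sqrt N\}$$
and the feature vector $\hat g=(\hat g_0,\dots,\hat g_r)$, where
$$\hat g_0=-\frac{\mathbb 1[\hat s\le t(0)]}{\sigma},\qquad \hat g_j=\frac{\mathbb 1[t(x_{j-1})<\hat s\le t(x_j)]}{\big(\sigma(x_j-x_{j-1})/\sqrt N\big)^{1/2}}.\tag{3}$$
Agent 1 receives the cut points and the vectors $\mathbb A_1\hat g,\dots,\mathbb A_d\hat g$.

***Testing phase:*** Agent 1 draws $V\sim{\rm Uniform}[0,1]$ and runs Procedure 1 on its data $Z_1,\dots,Z_n$, without further communication.

> **Procedure 1.** For each candidate label $y$:
>
> 1. Set $Z_N=(X,y)$ and $v_{i,b}=\hat g(Z_i)-\mathbb A_b\hat g$ for $i\le N$ and $1\le b\le d$.
> 2. Compute
> $$H_N=\sum_{j=2}^d\frac{N^{j/2}(N-j)!}{N!}\sum_{i_1,\dots,i_j\text{ distinct}}M_j(v_{i_1,1},\dots,v_{i_j,j}).$$
> 3. Let $\Gamma$ be the largest absolute value among the coordinates of the vectors $N^{-1/2}\sum_iv_{i,b}$ and the numbers $N^{-1}\sum_i\hat g_j(Z_i)^2$.
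> 4. Set $\hat\gamma=\gamma+\varepsilon H_N+N^{-2}$ if $\Gamma\le N^{1/(8d)}$, and $\hat\gamma=\gamma+\alpha/2$ otherwise.
> 5. Include $y$ if $1+\#\{i\le n:\hat s(Z_i)<\hat s(X,y)\}\le N\hat\gamma+V$.

Step 5 with $\hat\gamma=\gamma$ is randomized local CP. We use that choice when $n<n_0$, where $n_0$ depends only on $\alpha$, $B$ and the design.

**Remark 1 (Designing the polynomial).** The statistic $H_N$ is unbiased for $m$ evaluated at the scaled discrepancy between agent 1 and its collaborators. Since $m\ge0$, no discrepancy can make its mean negative. A small multiple of $(h_0+h_1)^2$ suffices for a gain of order $\sqrt n$.

**Limitations:** The size results are asymptotic, concern MC only, and assume an optimal score. Collaborators may be far more useful for improving a poor score. We have no closed form for $\kappa$, and $n_0$ may be large. Procedure 1 returns a finite union of score intervals, and we do not determine the optimum among single-threshold rules.

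**Key theoretical results:** The proofs are in Section S1. The first result limits every robust predictor, including one designed with full knowledge of $P$.

---

**Proposition 1 (Lower bound on size).** *Assume $(\mathcal A1)$–$(\mathcal A2)$. Let $K,n_2,\dots,n_K$ depend arbitrarily on $n$, and let $\mathcal C_n$ be $\eta_n$-robust. If $n^{1/4}\eta_n\to\infty$, then*
$$\limsup_{n\to\infty}\frac{{\rm Worth}(\mathcal C_n)}{\sqrt n}\le\frac\kappa\sigma .$$
*If only $n\eta_n\to\infty$, the same bound holds with $\sqrt{2/\pi}$ in place of $\kappa$.*

---

In particular, a method whose expected size matches even a doubling of the local sample cannot tolerate relative weight errors of larger order than $1/n$.

---

**Proposition 2 (Attainability).** *Suppose $n_k\ge n$ for all $k$, and let $\mathcal C_n$ be given by Procedure 1.*

*(i) For every design and every $n$, $\mathcal C_n$ is fully robust.*

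*(ii) For every $\kappa'<\kappa$ there is a design such that, under $(\mathcal A1)$–$(\mathcal A2)$, $\liminf{\rm Worth}(\mathcal C_n)/\sqrt n\ge\kappa'/\sigma$ whenever $K\to\infty$ with $n$.*

*(iii) There is a design with $r=1$ and $d=2$, depending only on $\alpha$ and $B$, such that, under $(\mathcal A1)$–$(\mathcal A2)$, $\liminf{\rm Worth}(\mathcal C_n)/\sqrt n>0$ for every $K\ge2$.*

---

**Proposition 3 (The constant).** $\displaystyle\frac1{2\sqrt\pi}\le\kappa\le\frac3{4\sqrt\pi}$.

---

## 3 Numerical illustration

Take $\alpha=0.1$, unit Gaussian noise and absolute residual scores. The oracle interval has length $3.29$, and local CP exceeds it by about $3.48/n$. The largest robust saving is asymptotically between $3.2\,n^{-3/2}$ and $5.0\,n^{-3/2}$.

Table 1 evaluates the leading term of the ceiling on the worth. These are formula values, not simulations. The first row has the sample sizes used by Vejling et al. (2026).

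*Table 1: Leading-order ceiling for any number of collaborators, with $\alpha=0.1$.*

| Local points $n$ | Points held by ten collaborators | Range for $\kappa\sqrt n/\sigma$ |
|---:|---:|---:|
| 100 | 1,000 | 9.4 to 14.1 |
| 1,000 | 10,000 | 29.7 to 44.6 |
| 10,000 | 100,000 | 94 to 141 |

## 4 Conclusion

For an optimal and regular score, the linear gain in sample size from federated calibration requires trust in the density ratios. Once coverage must withstand ratio errors, the gain in expected size is worth order $\sqrt n$ points. With many collaborators, protection against arbitrary agents then costs no more, to this order, than protection against a small fixed weight error. Evaluating $\kappa$ remains open.

# Supplementary Material

## S1 Proofs

An event is *negligible* if its probability is $O(N^{-q})$ for every $q$. A sequence has *bounded moments* if it is bounded in every $L^q$, $q<\infty$. Such a sequence exceeds any fixed positive power of $N$ only on a negligible event. By Cauchy–Schwarz, negligible events can be ignored in expectations of variables whose second moments grow at most polynomially. Constants $C$ do not depend on $n$ or $K$.

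In the reference model, let $F$ be the distribution function of $\hat s$ under $P$. Put $U_i=F(\hat s(Z_i))$ for $i\le N$, where $Z_N$ is the test point. The $U_i$ are iid uniform and $1/p(Y_i|X_i)=c(U_i)$. Let $F_N$ be their empirical distribution function and $\hat c=c\circ F_N^{-1}$. Define $\xi_N$, $W_N$ and $R_N$ by
$$\xi_N=\frac{\sqrt N(\gamma-F_N(\gamma))}\sigma,\qquad W_N(x)=\frac{F_N(\gamma+\sigma x/\sqrt N)-F_N(\gamma)-\sigma x/\sqrt N}{\varepsilon},$$
$$F_N^{-1}(\gamma)=\gamma+\sigma\xi_N/\sqrt N-\varepsilon R_N.$$
Lemma 1 shows that, outside a negligible event and uniformly over $|t|\le N^{-0.7}$,
$$\hat c(\gamma+t)=c_0+c_1\big(\sigma\xi_N/\sqrt N-\varepsilon R_N+t\big)+O(N^{-0.83}).\tag{4}$$

Since $p>0$, every predictor satisfies
$${\rm Eff}(\mathcal C)=\mathbb E\big[c(U_N)\mathbb 1[Y\in\mathcal C(X)]\big].\tag{5}$$
Consider a rule as in step 5, with $\hat\gamma\in[0,1]$ symmetric in $Z_1,\dots,Z_N$. As each point in turn plays the test point, at least $\lfloor N\hat\gamma+V\rfloor$ of them are covered. Without ties, exactly that many are covered, namely those with the smallest scores. Exchangeability gives
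$$\mathbb P(Y\in\mathcal C(X))\ge\mathbb E\hat\gamma\ \text{ in any model},\qquad {\rm Eff}(\mathcal C)=\mathbb E\int_0^{\hat\gamma}\hat c .\tag{6}$$
In particular, $e_n=\mathbb E\int_0^\gamma\hat c$.

Let $\mathcal L$ be the closed convex cone in $L^2$ generated by $\pm1$ and the $L_h$. Its dual cone is $\mathcal N$. By Moreau's (1962) theorem, any $T\in L^2$ is an orthogonal difference $H^*-\psi^*$, where $H^*$ and $-\psi^*$ are its projections on $\mathcal N$ and $-\mathcal L$. Taking $T=R$ gives
$$\kappa=\|H^*\|_2^2=\inf_{\psi\in\mathcal L}\mathbb E(R+\psi)^2.\tag{7}$$
For a grid $x_0<\dots<x_r$, let $G$ be the standard normal vector with coordinates $\xi$ and $(W(x_j)-W(x_{j-1}))/\sqrt{x_j-x_{j-1}}$.

**Proof of Proposition 1.** Step functions are dense in $L^2(\mathbb R)$, and $h\mapsto L_h$ is continuous in $L^2$. By (7), it suffices to prove
$$e_n-{\rm Eff}(\mathcal C_n)\le\tfrac12c_1\varepsilon^2\big(\mathbb E(R+\psi)^2+o(1)\big)\tag{8}$$
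for each finite sum $\psi=a+\sum_l\nu_l\exp(h_l\cdot G-|h_l|^2/2)$ on a common grid, with $a\in\mathbb R$ and $\nu_l\ge0$. The second assertion will follow from $\psi=0$, since $\mathbb ER^2=\mathbb E|\xi|=\sqrt{2/\pi}$.

Let $g(U)$ be the feature vector (3), formed with the true quantiles as cut points and then centered. Define
$$L_N^0=\prod_{i\le N}\Big(1+\frac{c_1}{c_0}\,\frac{\gamma-\mathbb 1[U_i\le\gamma]}N\Big),\qquad L_N^l=\prod_{i\le N}\Big(1+\frac{h_l\cdot g(U_i)}{\sqrt N}\Big),$$
$$\psi_N=a+\sum_l\nu_lL_N^l,\qquad\Lambda=(c_0+c_1\varepsilon a)L_N^0+c_1\varepsilon\sum_l\nu_lL_N^l .$$
For large $N$, each product is the likelihood ratio of an iid law for agent 1, and the coefficients of $\Lambda$ are nonnegative. The factors are $1+O(N^{-1})$ in $L_N^0$ and $1+O(N^{-1/4})$ in $L_N^l$. By Lemma 2 and the respective condition on $\eta_n$, the predictor has MC under each of these laws, with the collaborators' laws unchanged.

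Given $Z_1,\dots,Z_N$, let $\chi_i$ be the probability that $Z_i$ is covered when the other $n$ points, in random order, are the local data. Let $\bar\chi$ be the average of the $\chi_i$. The coverage constraints give $\mathbb E[\Lambda(\bar\chi-\gamma)]\ge0$. By (5) and $0\le\chi_i\le1$,
$${\rm Eff}(\mathcal C_n)\ge\mathbb E\Big[\gamma\Lambda+\frac1N\sum_i\chi_i(c(U_i)-\Lambda)\Big]\ge\mathbb E\Big[\gamma\Lambda-\int_0^1(\Lambda-\hat c)_+\Big]=e_n-\mathbb ED,$$
where
$$D=\int_0^\gamma(\hat c-\Lambda)_++\int_\gamma^1(\Lambda-\hat c)_+\le\hat c(\gamma)+\Lambda .$$

We now estimate $D$. The features have bounded variance and supremum $O(N^{1/4})$, so $\mathbb E(L_N^l)^q\le(1+C_q/N)^N$. Thus $\psi_N$ and $\Lambda$ have bounded moments. Also $N^{-1}\sum_ig(U_i)g(U_i)^\top\to I$ in probability. Expanding $\log L_N^l$ and applying Lemma 1(a) gives $(R_N,\psi_N)\to(R,\psi)$ in distribution.

Outside a negligible event, $|\xi_N|+|R_N|+|\psi_N|\le N^{0.01}$. Since $\log L_N^0=(c_1/c_0)\sigma\xi_N/\sqrt N+O(1/N)$, we then have
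$$\Lambda=c_0+c_1\big(\sigma\xi_N/\sqrt N+\varepsilon\psi_N\big)+O(N^{-0.98}).$$
Put $t^*=\varepsilon(R_N+\psi_N)=O(N^{-0.74})$. By (4),
$$\Lambda-\hat c(\gamma+t)=c_1(t^*-t)+O(N^{-0.83}),\qquad|t|\le N^{-0.7}.$$
This is positive at the left endpoint and negative at the right endpoint. As $\hat c$ is nondecreasing, both integrands in $D$ vanish outside this window. Hence $D=c_1(t^*)^2/2+O(N^{-1.53})$. Lemma 1(c) controls the negligible event, and uniform integrability yields (8). ∎

**Proof of Proposition 2.** Inclusion–exclusion over the partitions $\pi$ of $\{1,\dots,j\}$ gives, for scalars $z_{i,b}$,
$$\sum_{i_1,\dots,i_j\text{ distinct}}\prod_{b=1}^jz_{i_b,b}=\sum_\pi\prod_{S\in\pi}\Big[(-1)^{|S|-1}(|S|-1)!\sum_i\prod_{b\in S}z_{i,b}\Big].\tag{9}$$
Apply this to coordinates $z_{i,b}$ of $v_{i,b}/\sqrt N$. They satisfy $|\sum_iz_{i,b}|\le\Gamma$ and $\sum_iz_{i,b}^2\le\Gamma+\Gamma^2/N$. Cauchy–Schwarz then gives the deterministic bound
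$$|H_N|\le C(1+\Gamma)^d.\tag{10}$$
In particular, $|\varepsilon H_N|\le CN^{-5/8}$ when $\Gamma\le N^{1/(8d)}$. Thus $0<\hat\gamma\le1-\alpha/2$ for large $N$.

*Part (i).* Take arbitrary agent laws and condition on batch 0. The vectors $\mathbb A_b\hat g$, $b\ge1$, are iid and independent of $Z_1,\dots,Z_N$. By multilinearity,
$$\mathbb EH_N=m\big(\sqrt N\,\mathbb Ev_{1,1}\big)\ge0.$$
By (6), it suffices to show $\mathbb E\hat\gamma\ge\gamma$. If $\mathbb P(\Gamma>N^{1/(8d)})\ge N^{-1/2}$, then
$$\mathbb E\hat\gamma-\gamma\ge\tfrac\alpha2N^{-1/2}-CN^{-5/8}.$$
Otherwise, each statistic defining $\Gamma$ is at most $N^{1/(8d)}$ in absolute value with probability at least $1/2$. Each is also a sum of independent terms bounded by $CN^{-1/4}$. Lemma 3 and (10) give $\mathbb EH_N^4\le C\sqrt N$. In both branches of step 4,
$$\hat\gamma-\gamma\ge N^{-2}+\min(\varepsilon H_N,\alpha/4)\ge N^{-2}+\varepsilon H_N-(4/\alpha)^3\varepsilon^4H_N^4 .$$
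Therefore $\mathbb E\hat\gamma-\gamma\ge N^{-2}-CN^{-5/2}$.

The constants depend only on $\alpha$, $B$ and the design, so both lower bounds are nonnegative for $n\ge n_0$. For $n<n_0$, local CP has MC.

*A size expansion.* Now work in the reference model, and put $\hat x(x)=\sqrt N(F(t(x))-\gamma)/\sigma$. Since $\mathbb A_0\mathbb 1[\hat s\le t]$ is unbiased for $F(t)$, Hoeffding's inequality gives
$$\mathbb P(|\hat x(x)-x|>z)\le2\exp(-(K-1)z^2/C).\tag{11}$$
For $j\ge1$ we have $P\hat g_j^2=(\hat x(x_j)-\hat x(x_{j-1}))/(x_j-x_{j-1})$, which thus has bounded moments. Given batch 0, the $v_{i,b}$ are centered, and Rosenthal's inequality bounds the $L^q$ norm of $\Gamma$ by $C_q(1+\max_jP\hat g_j^2)$. Hence $\Gamma$ and $H_N$ have bounded moments, with bounds depending only on $\alpha$, $B$ and the design.

Outside a negligible event, $\hat\gamma-\gamma=\varepsilon H_N+N^{-2}$ therefore lies in the window of (4), and
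$$\int_\gamma^{\hat\gamma}\hat c=\varepsilon H_N\big(c_0+c_1\sigma\xi_N/\sqrt N\big)-\tfrac12c_1\varepsilon^2\big(2H_NR_N-H_N^2\big)+O(N^{-1.53}).$$
Let $\bar H_N$ be the expectation of $H_N$ over batches $1,\dots,d$. It is obtained by replacing each $v_{i,b}$ with $\hat g(Z_i)-P\hat g$. Given batch 0, each of its terms has at least two independent centered factors, whereas $\xi_N$ is a sum of functions of single points. So $\mathbb EH_N=\mathbb E[H_N\xi_N]=0$ exactly. With (6) and Lemma 1(c), this gives
$$\sigma\,{\rm Worth}(\mathcal C_n)/\sqrt n=2\mathbb E[H_NR_N]-\mathbb EH_N^2+o(1).\tag{12}$$

*Part (ii).* Let $H_m$ be obtained from $m$ by replacing each power $h_j^k$ with the monic Hermite polynomial ${\rm He}_k(G_j)$. By Lemma 4 and (2), we can choose the design so that $2\mathbb E[H_mR]-\mathbb EH_m^2>\kappa'$.

As $K\to\infty$, (11) gives $\hat x(x)\to x$ in probability. The conditional variance of $\sqrt N\mathbb A_b\hat g_j$ is at most $C\,P\hat g_j^2/(K-1)$, which tends to zero. By Lemma 1(a), all the vectors $N^{-1/2}\sum_iv_{i,b}$ converge to the same $G$, jointly with $R_N\to R$.

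Moreover, $N^{-1}\sum_iv_{i,b}v_{i,b'}^\top\to I$ in probability. Blocks of size at least three in (9) vanish in the limit, because $|z_{i,b}|\le CN^{-1/4}$. The remaining sum over singletons and pairs is the standard formula for products of Hermite polynomials. Thus $(H_N,R_N)\to(H_m,R)$ in distribution, and (12) with uniform integrability proves the claim.

*Part (iii).* Take $x_0=-M$ and $x_1=M$. By (11), we can choose $M=M(\alpha,B)$ so that $I_N=[\hat x(x_0),\hat x(x_1)]$ contains $[-1,1]$ with probability at least $1/2$. First let $m(h)=(h_0+h_1)^2$.

Every subsequence has a further subsequence along which $I_N$ converges in law to an interval $I$ independent of $(\xi,W)$. Let $T$ be the increment of $W$ over $I$, divided by $\sqrt{2M}$. Jointly with $R_N\to R$,
$$\bar H_N\to(\xi+T)^2-1-|I|/(2M).$$
Terms that are even in $W$ are uncorrelated with $R$. Let $I_\xi$ be the interval between $0$ and $\xi$. Then
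$$\mathbb E[H_NR_N]=\mathbb E[\bar H_NR_N]\to2\mathbb E[\xi TW(\xi)]=\frac{2\,\mathbb E[|\xi|\,|I\cap I_\xi|]}{\sqrt{2M}}\ge\frac{\mathbb E[|\xi|\min(|\xi|,1)]}{\sqrt{2M}}=:b_1 .$$
Also $\limsup\mathbb EH_N^2\le b_2$ for some $b_2=b_2(\alpha,B)$. After multiplying $m$ by $b_1/b_2$, the right side of (12) has lower limit at least $b_1^2/b_2>0$. ∎

**Proof of Proposition 3.** Call $\theta\xi+\int a\,{\rm d}W$ a linear variable. Linear variables of either sign belong to $\mathcal L$, being limits of $(L_{th}-1)/t$. They are therefore orthogonal to $\mathcal N$.

Since $\mathbb E[R|W]$ is linear, we may replace $R$ in (2) and (7) by $R^\circ=R-\mathbb E[R|W]$. This variable is odd in $W$ and orthogonal to constants and linear variables. With $\xi'$ an independent copy of $\xi$,
$$\|R^\circ\|_2^2=\tfrac12\mathbb E(W(\xi)-W(\xi'))^2=\tfrac12\mathbb E|\xi-\xi'|=1/\sqrt\pi .$$

For the lower bound, take Moreau's decomposition $R^\circ=H^*-\psi^*$, so that $\|\psi^*\|_2^2=1/\sqrt\pi-\kappa$. Let $J$ be the orthogonal projection that removes the constant and linear parts. We have
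$$\mathbb E[(JL_h)L_{h'}]=e^{\langle h,h'\rangle}-1-\langle h,h'\rangle\ge0,$$
so $J\mathcal L\subset\mathcal N$. As $J$ fixes $\psi^*=H^*-R^\circ$, it follows that $\psi^*\in\mathcal N$. The reflection $W\mapsto-W$ preserves $\mathcal N$ and sends $\psi^*$ to a variable $\tilde\psi$ with
$$\mathbb E[\tilde\psi R^\circ]=-\mathbb E[\psi^*R^\circ]=\|\psi^*\|_2^2 .$$
Using $\tilde\psi$ in (2) gives $\kappa\ge1/\sqrt\pi-\kappa$.

For the upper bound, let $\phi$ be the standard normal density, $b^2=\int\phi^2=1/(2\sqrt\pi)$ and $T=b^{-1}\int\phi\,{\rm d}W$. The variable
$$\psi=\frac b2\Big(\frac{(\xi-T)^2}2-1\Big)$$
lies in $\mathcal L$, since it is a positive multiple of a limit of $(L_{th}+L_{-th}-2)/t^2$. It has $\mathbb E\psi^2=b^2/2$. Gaussian integration by parts gives $\mathbb E[R^\circ\xi T]=b^{-1}\mathbb E[\xi\int_0^\xi\phi]=b$, so $\mathbb E[R^\circ\psi]=-b^2/2$. By (7), $\kappa\le1/\sqrt\pi-b^2/2=3/(4\sqrt\pi)$. ∎

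It remains to prove the four lemmas. The first collects classical facts about uniform samples.

**Lemma 1.** *Under $(\mathcal A1)$–$(\mathcal A2)$:*

*(a) $(\xi_N,W_N,R_N)\to(\xi,W,R)$ in distribution, with locally uniform convergence in the second coordinate. Moreover, $\xi_N$ and $R_N$ have bounded moments.*

*(b) Expansion (4) holds.*

*(c) $\mathbb E[\hat c(1-\alpha/2)^2]\le N^C$ for large $N$.*

*(d) Expansion (1) holds.*

*Proof.* (a) The local uniform empirical process $W_N$ converges locally uniformly to two-sided Brownian motion (see Shorack and Wellner, 1986). Its covariance with $\xi_N$ is $O(N^{-1/4})$ at each point. Lindeberg's theorem therefore gives joint convergence to independent limits.

Put $x^*=\sqrt N(F_N^{-1}(\gamma)-\gamma)/\sigma$. Since $F_N(F_N^{-1}(\gamma))=\gamma+O(1/N)$, the definitions give
$$R_N=W_N(x^*)+O(N^{-1/4}),\qquad x^*=\xi_N-\sigma^{-1/2}N^{-1/4}R_N .$$
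The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives uniform sub-Gaussian tails for $x^*$ and $\xi_N$. The joint convergence follows.

For $M\ge1$, we have $\|\sup_{|x|\le M}|W_N(x)|\|_q\le C_q\sqrt M$, where $x$ is restricted to $\gamma+\sigma x/\sqrt N\in[0,1]$. When $\sigma M/\sqrt N\le1/2$, this follows from the Doob and Rosenthal inequalities for the martingale $(F_N(t)-t)/(1-t)$, after translation or reflection. For larger $M$ it follows from DKW. Summing over the events $M-1\le|x^*|<M$ and using Cauchy–Schwarz bounds the moments of $R_N$.

(b) Let $a=N^{0.01}$. Apply DKW, and Bernstein's inequality on a grid of mesh $1/N$. Outside a negligible event, for all $u,v$,
$$|F_N(u)-u|\le a/\sqrt N,\qquad|F_N(v)-F_N(u)-(v-u)|\le a\big(\sqrt{|v-u|/N}+1/N\big).$$
Use the second bound at $F_N^{-1}(\gamma)$ and $F_N^{-1}(\gamma+t)$. Their distance $w$ satisfies $|w-|t||\le a\sqrt{w/N}+(a+1)/N$. For $|t|\le N^{-0.7}$, this forces $w=O(N^{-0.7})$ and then $|w-|t||=O(N^{-0.83})$. Taylor expansion of $c$ at $\gamma$ adds an error $O(a^2/N)$.

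(c) By $(\mathcal A2)$, $\mathbb P(c(U_1)>t)\le Ct^{-\nu}$ for some $\nu>0$. Fix an integer $l>2/\nu$. For large $N$, the event $\hat c(1-\alpha/2)>t$ requires $l$ exceedances, so its probability is at most $(CNt^{-\nu})^l$. Integrating proves the claim.

(d) Let $\ell(u)=\int_0^uc$. By (5), $e_n=\mathbb E\ell(T)$, where $T\sim{\rm Beta}(k,N-k)$ given $k=\lfloor N\gamma+V\rfloor$. This $T$ has mean $\gamma$, variance $\sigma^2/n+O(n^{-2})$, and third and fourth central moments $O(n^{-2})$. Expand $\ell$, which is $C^3$ near $\gamma$, to third order. The event that $T$ leaves a fixed neighborhood of $\gamma$ is negligible, and $\ell(T)\le c(T)$ is controlled as in (c). ∎

The next lemma shows that a small change in agent 1's joint law can be disguised as a pure covariate shift. Hiding randomness in a continuous covariate is a familiar device in impossibility proofs; see Shah and Peters (2020).

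**Lemma 2.** *Let $P_X$ be nonatomic, $\eta>0$, and let $q$ be a bounded probability density with respect to $P$ such that $|\log q|\le\eta/2$. Every $\eta$-robust predictor has MC when agent 1 has law $qP$ and the collaborators have their reference laws.*

*Proof.* Represent $P_{Y|X=x}$ as the law of $\Phi(x,T)$ with $T$ uniform. Partition $\mathcal X$ into $M$ cells of equal $P_X$-mass. Draw iid uniforms $T_1,\dots,T_M$ and set $f(x)=\Phi(x,T_j)$ on cell $j$. The integral $I=\int q(x,f(x))\,{\rm d}P_X$ has mean one and variance $O(1/M)$.

Consider the model in which $Y=f(X)$ for all agents. Agent 1 has covariate law $q(x,f(x))P_X({\rm d}x)/I$, and the other covariate laws are unchanged. This is a covariate shift model with ratios $\hat\omega^k(x)q(x,f(x))/I$. Its coverage ${\rm cov}(f)$ is at least $\gamma$ whenever $|\log I|\le\eta/2$. Keeping all sample sizes fixed, we obtain
$$\liminf_{M\to\infty}\mathbb E[I^N{\rm cov}(f)]\ge\gamma .$$

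Now $I^N{\rm cov}(f)$ is the integral, under the reference covariate laws, of the conditional coverage probability times $\prod_{i\le N}q(X_i,f(X_i))$. When all covariates lie in distinct cells, averaging over $f$ makes the labels independent with law $P_{Y|X}$. Since $P_X^k\le P_X/A$, the probability that two covariates share a cell tends to zero. The integrand is bounded, so $\mathbb E[I^N{\rm cov}(f)]$ converges to the coverage in the stated model. ∎

**Lemma 3.** *Let $T$ be a sum of independent variables bounded in absolute value by one. If $t\ge1$ and $\mathbb P(|T|\le t)\ge1/2$, then $\|T\|_q\le C_qt$ for every $q\ge2$.*

*Proof.* Let $s^2={\rm Var}(T)$. The Berry–Esseen theorem gives $\mathbb P(|T|\le t)\le Ct/s$, so $s\le2Ct$. Chebyshev's inequality gives $|\mathbb ET|\le t+2s$. Rosenthal's inequality gives $\|T-\mathbb ET\|_q\le C_q(s+1)$. ∎

The last lemma shows that nothing is lost by restricting Procedure 1 to polynomials.

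**Lemma 4.** *Every $H\in\mathcal N$ is an $L^2$ limit of variables $H_m$, where each $m$ is a nonnegative polynomial on some grid and $m(0)=0$.*

*Proof.* Conditioning on $G$ preserves $\mathcal N$. By martingale convergence along refining and expanding grids, we may assume that $H$ is a function of one vector $G\in\mathbb R^{r+1}$.

Let $H=\sum_{j\ge2}H^{(j)}$ be its Hermite expansion by degree. Then
$$f(h):=\mathbb E[He^{h\cdot G-|h|^2/2}]=\sum_{j\ge2}f_j(h)\ge0,$$
where $f_j$ is homogeneous of degree $j$ and $H_{f_j}=H^{(j)}$. Cauchy–Schwarz gives $|f_j(h)|\le\|H\|_2|h|^j/\sqrt{j!}$.

Fix $0<\rho<\lambda<1$. Put $C_0=\|H\|_2/(1-\rho/\lambda)$ and $b_j(h)=(\lambda|h|)^j/\sqrt{j!}$, so that $|\rho^jf_j|\le\|H\|_2(\rho/\lambda)^jb_j$. For even $d$, define the polynomial
$$m(h)=\sum_{2\le j<d}\rho^jf_j(h)+C_0b_d(h).$$
If $\lambda|h|\le\sqrt d$, then $b_j\le b_d$ for $j\ge d$, and so $m(h)\ge f(\rho h)\ge0$. If $\lambda|h|>\sqrt d$, then $b_j\le b_d$ for $j\le d$, and the last term dominates the sum. Thus $m\ge0$ everywhere.

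By the multinomial theorem and Hermite orthogonality,
$$\|H_{|h|^d}\|_2^2=((d/2)!)^2\sum_{k_0+\dots+k_r=d/2}\ \prod_i\binom{2k_i}{k_i}\le d!\,(d+1)^{r+2}.$$
The last term of $m$ therefore contributes norm at most $C_0\lambda^d(d+1)^{(r+2)/2}$, which tends to zero. Hence $H_m\to\sum_j\rho^jH^{(j)}$ as $d\to\infty$. Letting $\rho\uparrow1$ completes the proof. ∎
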